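# A short proof of the oracle property of the Mnet

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mnet penalizes least squares by the sum of the minimax concave penalty (MCP) and a ridge penalty. Its main theorem says that, under a sparse Riesz condition, it agrees with the oracle ridge estimator with high probability even when $p\ge n$. We give a short, self-contained proof based on one matrix inequality read coordinate by coordinate. The proof weakens the conditions and removes two of the four terms in the probability bound. In the nonconvex case, the estimator must be understood as the solution on the path from the origin, or as a sparse solution. We show by example that the theorem is false for the unrestricted global minimizer.

*Key words and phrases:* Minimax concave penalty, oracle property, ridge regression, sparse Riesz condition, variable selection.

## 1. Introduction

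Huang, Breheny, Lee, Ma and Zhang (2016) introduced the Mnet and gave two selection theorems. Their Theorem 1 treats a convex criterion. Their main result, Theorem 2, treats $p\ge n$ under the sparse Riesz condition (SRC). Its proof rewrites the Mnet as an MCP estimator for enlarged data and imports a sparsity lemma for the MCP. To verify the hypothesis of that lemma, it decomposes a difference of projections into five terms and controls them over all models of a given size.

The underlying theory is due to Zhang and Huang (2008) for the Lasso and Zhang (2010) for the MCP. Huang, Ma, Li and Zhang (2011) applied it with a Laplacian penalty, and Bellec and Zhang (2022) gave a related deterministic bound on the false selections of the Lasso. Under other conditions, Zhang and Zhang (2012) studied global and sparse local solutions, Loh and Wainwright (2017) used restricted strong convexity with a side constraint, and Feng and Zhang (2019) used restricted eigenvalues.

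We keep two ideas from Zhang and Huang (2008) and Zhang (2010). A continuous path stays sparse if it can never reach a critical model size, and sparse convexity identifies a sparse solution with the oracle. The simplification is in excluding the critical size. If a symmetric matrix $H$ has its spectrum in $[a,\kappa a]$, then $(aI-H)(\kappa aI-H)$ is negative semidefinite, so

$$\sum_j (ah_j-u_j)(\kappa ah_j-u_j)\le 0\qquad\text{for } u=Hh. \tag{1.1}$$

This is the classical device behind the Kantorovich inequality (Diaz and Metcalf (1963)). We take $h$ to be the difference between a solution and the oracle. Each false selection then contributes a positive term, while the term of each true variable is bounded below, and this limits the number of false selections. No enlarged data, projections onto competing models, or union bounds over models are needed.

Section 2 defines the estimator, Section 3 states the results, and Section 4 contains all proofs.

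## 2. The Mnet estimator

Let $y=X\beta^o+\varepsilon$, where $X=(x_1,\ldots,x_p)$ is a fixed $n\times p$ matrix with $\|x_j\|^2=n$. Fix $\lambda_1>0$, $\lambda_2\ge0$ and $\gamma>0$. The Mnet criterion is $M(b;\lambda_1)$, where

$$M(b;\lambda)=\frac1{2n}\|y-Xb\|^2+\sum_{j=1}^p\int_0^{|b_j|}(\lambda-x/\gamma)_+\,dx+\frac{\lambda_2}2\|b\|^2 .$$

Put $g(b)=X'(y-Xb)/n-\lambda_2b$. We call $b$ a *solution at level $\lambda$* if it satisfies the KKT conditions

$$\begin{cases} g_j(b)=\operatorname{sgn}(b_j)(\lambda-|b_j|/\gamma)_+, & b_j\ne0,\\ |g_j(b)|\le\lambda, & b_j=0.\end{cases} \tag{2.1}$$

Every local minimizer of $M(\cdot\,;\lambda)$ is such a solution.

A *path solution* is the endpoint $b(1)$ of a continuous curve $(\lambda(t),b(t))$, $0\le t\le1$, that satisfies (2.1) with $b(0)=0$ and $\lambda(t)\ge\lambda(1)=\lambda_1$. The level $\lambda(t)$ need not be monotone. This includes the MC+ estimator of Zhang (2010, (2.8)) for the enlarged data. When the criterion is strongly convex, the path solution is its unique minimizer.

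## 3. Selection properties

Write $\mathcal O=\{j:\beta^o_j\ne0\}$, $d^o=|\mathcal O|$ and $\beta^o_*=\min_{j\in\mathcal O}|\beta_j^o|$. A *false selection* of $b$ is an index $j\notin\mathcal O$ with $b_j\ne0$. The oracle ridge estimator $\hat\beta^o$ minimizes $\|y-Xb\|^2/n+\lambda_2\|b\|^2$ over vectors supported in $\mathcal O$.

Let $\Sigma=X'X/n$, with smallest eigenvalue $c_{\min}$. Sets used as subscripts denote subvectors and submatrices. Let $c_1\le c_2$ be the extreme eigenvalues of $\Sigma_{\mathcal O}$.

**(A1)** The errors are independent and identically distributed with mean $0$ and variance $\sigma^2$. For some $C,K>0$ and $1\le\alpha\le2$, they satisfy $\mathrm P(|\varepsilon_i|/\sigma>x)\le K\exp(-Cx^\alpha)$ for all $x>0$.

Both theorems assume

$$\lambda_1>\frac{2\lambda_2\sqrt{c_2}\,\|\beta^o\|}{c_1+\lambda_2},\qquad \beta_*^o>\gamma\lambda_1+\frac{2\lambda_2\|\beta^o\|}{c_1+\lambda_2}. \tag{3.1}$$

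For a constant $K_1$ depending only on $\alpha$, $C$ and $K$, define

$$\pi_1=\frac{2K_1\sigma\log^{1/\alpha}(p-d^o+1)}{\sqrt n\,\lambda_1},\qquad 
\pi_2=\frac{2K_1\sigma\sqrt{c_2}\,\log^{1/\alpha}(d^o+1)}{\sqrt n\,(c_1+\lambda_2)(\beta_*^o-\gamma\lambda_1)}.$$

These are the quantities of Huang et al. (2016), with their additional factor $\alpha_n$ replaced by $1$. If $\mathcal O$ is empty, (3.1) is void and $\pi_2=0$.

### 3.1. The convex case

**Theorem 1.** *Suppose that (A1) and (3.1) hold and $\gamma(c_{\min}+\lambda_2)>1$. With probability at least $1-\pi_1-\pi_2$, every solution $\hat\beta$ at level $\lambda_1$, in particular the global minimizer, satisfies*

$$\hat\beta=\hat\beta^o\quad\text{and}\quad\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta^o). \tag{3.2}$$

### 3.2. The $p\ge n$ case

**(A2)** There are an integer $d^*>d^o$ and constants $0\le c_*\le c^*$ such that the spectrum of $\Sigma_B$ lies in $[c_*,c^*]$ whenever $|B|\le d^*$. With $a=c_*+\lambda_2>0$ and $\kappa=(c^*+\lambda_2)/a$,

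$$d^*\ge\kappa d^o\qquad\text{and}\qquad\gamma a\ge2 .$$

Put $m=d^*-d^o$.

**Theorem 2.** *Suppose that (A1), (A2) and (3.1) hold. With probability at least $1-\pi_1-\pi_2$, (3.2) holds for*

*(i) every solution $\hat\beta$ at level $\lambda_1$ with at most $m$ false selections, and*

*(ii) every path solution $\hat\beta$.*

We compare this with the original theorem as it appears in the supplement to Huang et al. (2016); the main text of that article was not available to us. Display (10) of the supplement bounds the failure probability by $\pi_1+\pi_1^*+\pi_2+\pi_3$, where $\pi_1^*,\pi_3\ge0$ come from controlling the projections. The supplement does not restate the numerical SRC requirements. We take them from Zhang (2010, Theorem 1) and Huang et al. (2011, Condition (C)(i)):

$$d^*\ge(K_*+1)d^o\ \text{ with } K_*=\kappa-\tfrac12,\qquad \gamma a\ge\sqrt{4+1/\kappa}. \tag{3.3}$$

These imply the inequalities in (A2), so Theorem 2 has weaker conditions and a smaller bound.

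### 3.3. The global minimizer

The supplement writes the estimator as an argmin, whereas the selection theory of Zhang (2010) concerns the path solution. Huang et al. (2011, (4.8)) explicitly use the path solution in the nonconvex case. The distinction is necessary.

**Proposition 1.** *There is a sequence of models with $p=n$ and standard normal errors that satisfies (A1), (A2), (3.1) and (3.3), for which $\pi_1+\pi_1^*+\pi_2+\pi_3\to0$ but*

$$\mathrm P\{\hat\beta^o\text{ is a global minimizer of }M(\cdot\,;\lambda_1)\}\to0 .$$

Thus the statement for the unrestricted global minimizer is false, and we do not claim it. Theorem 2(i) covers that minimizer whenever it has at most $m$ false selections.

## 4. Proofs

The only probabilistic tool is a standard maximal inequality, which we prove for completeness.

**Lemma 1.** *Under (A1), if $v_1,\ldots,v_N\in\mathbb R^n$ have norm at most $1$, then*

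$$\mathrm E\max_j|v_j'\varepsilon|\le K_0\,\sigma\log^{1/\alpha}(N+1),$$

*where $K_0$ depends only on $\alpha$, $C$ and $K$.*

**Proof.** Let $\xi=\varepsilon_1/\sigma$ and $c_0=C/2$. By (A1), there is $D=D(\alpha,C,K)$ bounding both $c_0^2\,\mathrm E\xi^2e^{c_0|\xi|}$ and $c_0+\log\mathrm Ee^{c_0|\xi|^\alpha}$. For $|s|\le1$, the inequality $e^x\le1+x+x^2e^{|x|}$ gives $\log\mathrm Ee^{c_0s\xi}\le Ds^2$. For $|s|>1$ and $\alpha>1$, Young's inequality $s\xi\le|s|^q+|\xi|^\alpha$, with $q=\alpha/(\alpha-1)\ge2$, gives $\log\mathrm Ee^{c_0s\xi}\le D|s|^q$.

Put $L=\log(3N)>1$ and $t=L^{1-1/\alpha}$. Then $t^2\le L$, and $t^q=L$ if $\alpha>1$, while $t=1$ if $\alpha=1$. In either case $\log\mathrm Ee^{c_0tr\xi}\le DLr^2$ for $|r|\le1$. Independence gives $\mathrm E\exp(\pm c_0tv_j'\varepsilon/\sigma)\le e^{DL}$. By Jensen's inequality,

$$(c_0t/\sigma)\,\mathrm E\max_j|v_j'\varepsilon|\le\log(2N)+DL\le(1+D)L .$$

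The result follows since $L/t=L^{1/\alpha}$ and $L\le2\log(N+1)$. □

**The oracle event.** Let $H=\Sigma+\lambda_2I$. In both theorems $H_{\mathcal O}$ is invertible. Put $\delta=\lambda_2H_{\mathcal O}^{-1}\beta^o_{\mathcal O}$ and $z=g(\hat\beta^o)$. The normal equations give $z_{\mathcal O}=0$ and

$$\hat\beta^o_{\mathcal O}=\beta^o_{\mathcal O}-\delta+\zeta,\qquad z_j=\Sigma_{j,\mathcal O}\,\delta+\eta_j\quad(j\notin\mathcal O),$$

where

$$\zeta=H_{\mathcal O}^{-1}X_{\mathcal O}'\varepsilon/n,\qquad \eta_j=x_j'(I-X_{\mathcal O}H_{\mathcal O}^{-1}X_{\mathcal O}'/n)\varepsilon/n .$$

Since $\|\delta\|\le\lambda_2\|\beta^o\|/(c_1+\lambda_2)$, condition (3.1) gives

$$\|\delta\|<(\beta_*^o-\gamma\lambda_1)/2,\qquad \delta'\Sigma_{\mathcal O}\delta<\lambda_1^2/4. \tag{4.1}$$

Define

$$\Omega=\Big\{\max_{j\notin\mathcal O}|\eta_j|\le\lambda_1/12,\ \ \max_{j\in\mathcal O}|\zeta_j|\le(\beta_*^o-\gamma\lambda_1)/2\Big\}.$$

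The matrix in the definition of $\eta_j$ has spectrum in $[0,1]$, so $\eta_j$ is a linear form in $\varepsilon$ of norm at most $n^{-1/2}$. Each $\zeta_j$ is a linear form of norm at most $\sqrt{c_2/n}/(c_1+\lambda_2)$. Lemma 1 and Markov's inequality give $\mathrm P(\Omega^c)\le\pi_1+\pi_2$, with $K_1=6K_0$.

The proofs of both theorems are deterministic on $\Omega$. There, (4.1) and $|\Sigma_{j,\mathcal O}\delta|^2\le\delta'\Sigma_{\mathcal O}\delta$ yield

$$\operatorname{sgn}(\hat\beta^o)=\operatorname{sgn}(\beta^o),\qquad \min_{j\in\mathcal O}|\hat\beta_j^o|>\gamma\lambda_1,\qquad\|z\|_\infty<\lambda_1. \tag{4.2}$$

**The coordinate inequality.** For a solution $b$ at level $\lambda\ge\lambda_1$, write

$$h=b-\hat\beta^o,\qquad u=Hh=z-g(b),\qquad T=\{j\notin\mathcal O:|g_j(b)|=(\lambda-|b_j|/\gamma)_+\}.$$

By (2.1), $T$ contains all false selections. For $j\in T$ there is a sign $s_j=\pm1$ with $h_j=s_j|h_j|$ and $g_j(b)=s_j(\lambda-|h_j|/\gamma)_+$. Hence, for $j\in T$ and every $c\ge1/\gamma$,

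$$s_j(ch_j-u_j)=c|h_j|+(\lambda-|h_j|/\gamma)_+-s_jz_j\ \ge\ \lambda-|z_j|>0. \tag{4.3}$$

**Proof of Theorem 1.** Let $b$ be a solution at level $\lambda_1$, and put $c=c_{\min}+\lambda_2>1/\gamma$. Then

$$\sum_jh_j(ch_j-u_j)=c\|h\|^2-h'Hh\le0. \tag{4.4}$$

We claim that every term with $h_j\ne0$ is positive. For $j\notin\mathcal O$ this follows from (4.3). For $j\in\mathcal O$, (4.2) gives $|b_j|\ge\gamma\lambda_1-|h_j|$, so

$$|u_j|=|g_j(b)|\le(\lambda_1-|b_j|/\gamma)_+\le|h_j|/\gamma<c|h_j| .$$

Thus $h=0$, and (4.2) gives the signs. □

**Proof of Theorem 2.** In (i), $h$ has at most $d^*$ nonzero coordinates. So (4.4) holds with $c=a>1/\gamma$, and the preceding argument gives (3.2).

For (ii), if $\lambda_2>c_*$, then $\gamma\lambda_2>\gamma a/2\ge1$ and Theorem 1 applies. We may therefore assume $\lambda_2\le c_*$, that is, $a\le2c_*$. We first prove the following statement.

$$\textit{A solution at level $\lambda\ge\lambda_1$ with at most $m$ false selections has } |T|<m. \tag{4.5}$$

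Suppose it fails. Choose $F\subseteq T$ of size $m$ containing all false selections, and put $B=\mathcal O\cup F$. Then $|B|=d^*$ and $u_B=H_Bh_B$, so (1.1) gives

$$\sum_{j\in B}(ah_j-u_j)(\kappa ah_j-u_j)\le0 .$$

For $j\in F$, the term is at least $(\lambda-|z_j|)^2$, by (4.3) with $c=a$ and $c=\kappa a$. For $j\in\mathcal O$, we have $|u_j|\le\lambda$, and minimizing over $h_j$ shows that the term is at least

$$-\frac{(\kappa-1)^2}{4\kappa}u_j^2\ge-\frac{(\kappa-1)\lambda^2}4 .$$

Since $(\kappa-1)d^o\le m$, it follows that $\sum_{j\in F}(\lambda-|z_j|)^2\le m\lambda^2/4$. By the triangle inequality,

$$\|z_F\|\ge\sqrt m\,\lambda/2. \tag{4.6}$$

On the other hand, $z_F=w+\eta_F$ with $w=\Sigma_{F,\mathcal O}\delta$. If $d^o=0$, then $w=0$. Otherwise $\kappa-1\le m$. The matrix $G=\Sigma_B-c_*I$ is positive semidefinite and $w=G_{F,\mathcal O}\delta$. The operator norm of $G_F$ is at most its trace $m(1-c_*)$, and also at most $c^*-c_*=(\kappa-1)a\le2mc_*$. It is therefore at most $2m/3$. The Cauchy–Schwarz inequality for $G$ and (4.1) give

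$$\|w\|^2\le\|G_F\|\;\delta'G_{\mathcal O}\delta\le m\lambda_1^2/6 .$$

In both cases,

$$\|z_F\|\le\sqrt m\,\lambda_1\Big(\frac1{\sqrt6}+\frac1{12}\Big)<\frac{\sqrt m\,\lambda_1}2 .$$

This contradicts (4.6) and proves (4.5).

Now take a curve $(\lambda(t),b(t))$ defining a path solution. Let $J$ be the set of $t$ for which $b(t)$ has at most $m$ false selections. It is closed and contains $0$. At any $t\in J$, each $j\notin\mathcal O\cup T$ satisfies

$$|g_j(b)|<(\lambda-|b_j|/\gamma)_+ . \tag{4.7}$$

These strict inequalities persist near $t$, where they force $b_j=0$ by (2.1). Since $|T|<m$ by (4.5), $J$ is also open in $[0,1]$. Hence $J=[0,1]$, and (i) applies to $b(1)$. □

**Remark.** A path solution exists on $\Omega$, with no general position assumption. In the convex case, follow the unique minimizer as $\lambda$ decreases. Otherwise, for $B\supseteq\mathcal O$ with $|B|\le d^*$, the criterion restricted to vectors supported in $B$ is strongly convex, so its minimizer $b^B(\lambda)$ is continuous in $\lambda$. Take $\lambda_0>\max(\lambda_1,\|X'y/n\|_\infty)$. The pairs $(\lambda,b)$ satisfying (2.1), with $\lambda\in[\lambda_1,\lambda_0]$ and at most $m$ false selections, form a closed subset $S$ of finitely many such graphs. Thus $S$ is compact. By (4.5) and (4.7), near each of its points $S$ coincides with the graph of $b^{\mathcal O\cup T}$. The projection $S\to[\lambda_1,\lambda_0]$ is therefore a covering map, and lifting the interval from $(\lambda_0,0)$ gives the path.

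**Proof of Proposition 1.** Let $p=n\ge6$, let $\mathbf 1$ be the vector of ones, and let $e_1$ be the first unit vector. Take

$$X=\frac n{\sqrt{n-1}}\Big(I-\frac{\mathbf 1\mathbf 1'}n\Big),\qquad\beta^o=n^4e_1,\qquad\lambda_1=1,\qquad\lambda_2=n^{-5},\qquad\gamma=3 .$$

The columns of $X$ are centered and standardized, with pairwise correlation $-1/(n-1)$. Thus $d^o=c_1=c_2=1$, and we may take $d^*=2$, $c_*=(n-2)/(n-1)$ and $c^*=n/(n-1)$. Then $\kappa\le3/2$ and $\gamma a\ge12/5>\sqrt5$, so (A2) and (3.3) hold. Since $\lambda_2\|\beta^o\|=1/n$, (3.1) holds. Also $\lambda_2\|X\beta^o\|=n^{-1/2}$, so the smallness assumption used before display (14) of the supplement holds for large $n$. All four terms of the original bound tend to zero, each being at most of order $n^{-1/2}$ up to logarithmic factors.

Here $\hat\beta^o=\theta e_1$ with $\theta=(n^4+x_1'\varepsilon/n)/(1+\lambda_2)$, and $\theta\ge n^4/2$ with probability tending to one. Put $b=\theta(e_1-\mathbf 1/n)$. Then $Xb=X\hat\beta^o$ and $\|b\|^2=\theta^2(1-1/n)$. The MCP is at most $3/2$ in each coordinate, so on that event

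$$M(b;1)-M(\hat\beta^o;1)\le\frac{3n}2-\frac{\lambda_2\theta^2}{2n}\le\frac{3n}2-\frac{n^2}8<0\qquad(n>12).$$

Hence $\hat\beta^o$ is not a global minimizer. □
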